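# Necessity of Disjoint Steiner Systems for Locally Private Distribution Estimation with Few Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block designs give optimal protocols for estimating a distribution on $v$ values under $\varepsilon$-local differential privacy. For $\sqrt v\ll e^\varepsilon\ll v$, however, a suitable design has at least about $e^{2\varepsilon}$ blocks, far more than $v$. We ask what is optimal when the number $b$ of outputs is too small to hold one. We give a lower bound on the minimax risk, at finite $v$ and $b$, that is attained precisely by disjoint unions of Steiner systems. It holds on intervals of privacy levels once the replication number exceeds an absolute constant. Without any divisibility assumption, we then show that a budget of $b$ outputs multiplies the optimal risk by $1+(1+o(1))e^\varepsilon/b$. Every protocol achieving this factor must split the domain into approximately balanced cells of size $(1+o(1))\,bv/e^{2\varepsilon}$.

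## I. Introduction

Under local differential privacy (LDP), users randomise their data before sending it to a server. A protocol is then judged by the error of the server's estimate and by the length of the messages. We study how the first depends on the second, with exact constants.

**Definition 1 (Local differential privacy [1]).** A local randomiser on $[v]$ is given by its transition probability matrix (TPM), $Q_{yx}=\Pr[Y=y\mid X=x]$. It is $\varepsilon$-LDP if $Q_{yx}\le e^\varepsilon Q_{yx'}$ for all $y,x,x'$. We discard zero rows and call the remaining rows its *outputs*.

Each of $N$ users draws an independent sample from a distribution $\mu$ on $[v]$ and applies $Q$. As in [2], [3], all users run the same randomiser and there is no shared randomness. A randomiser with $b$ outputs costs $\lceil\log_2 b\rceil$ bits.

**Definition 2 (Minimax risk with $b$ outputs).** Let
$$R(Q)=\liminf_{N\to\infty}\;N\inf_{\hat\mu}\sup_\mu \mathbb E\|\hat\mu-\mu\|_2^2 .$$
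We write $R_b$ for the infimum of $R(Q)$ over $\varepsilon$-LDP randomisers with at most $b$ outputs, and $R_\infty$ for the unrestricted infimum.

**Definition 3 (Block designs).** A *balanced incomplete block design* (BIBD) is a family of $k$-subsets, called blocks, of an $n$-set, such that every pair of points lies in the same number $\lambda\ge1$ of blocks. If $\lambda=1$ it is a *Steiner system* $S(2,k,n)$, and each point lies in $r=(n-1)/(k-1)$ blocks. A *disjoint union* of Steiner systems $S(2,k,n)$ partitions $[v]$ into cells of size $n$ and places one such system on each cell.

Park et al. [2] showed that BIBDs with the best block size $k\approx v/(e^\varepsilon+1)$ attain $R_\infty$. Gentle [3] proved a converse for TPMs taking two values, and singled out the designs with $b=v$ as those that also minimise communication.

A BIBD must cover every pair of points, so it has at least $v(v-1)/(k(k-1))$ blocks. This is about $e^{2\varepsilon}$ when $1\ll e^\varepsilon\ll v$. Once $e^\varepsilon\gg\sqrt v$, there is therefore a long range of budgets between $v$ and $e^{2\varepsilon}$ in which estimation is possible but no suitable design exists. What replaces block designs there?

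One might try to spread the covered pairs evenly over the domain. The optimum concentrates them instead. Theorem 1 bounds the risk of every protocol with $b$ outputs and shows that *the protocols meeting the bound are exactly those built from disjoint unions of Steiner systems.* It assumes nothing about the entries of the TPM beyond privacy. Theorem 2 removes all existence and divisibility conditions and gives
$$R_b/R_\infty=1+(1+o(1))\,e^\varepsilon/b ,$$
so that each extra bit halves the excess risk. Theorem 3 shows that the cells remain necessary in this generality.

## II. Prior work

Many protocols for this problem have the following form.

**Definition 4 (Randomiser of a set system, cf. [2, Def. 5]).** Let $A$ be a $b\times v$ zero-one matrix with $r$ ones in each column. Its randomiser is
$$(Q_A)_{yx}=\frac{1+(e^\varepsilon-1)A_{yx}}{b+r(e^\varepsilon-1)} .$$

Randomised response takes $A=I$, and Subset Selection [4], [5] takes all $k$-subsets as rows. Throughout the paper we put
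$$\kappa=\frac{v}{e^\varepsilon-1}.$$
Ye and Barg [6] proved that Subset Selection is optimal among all protocols, with
$$R_\infty=\min_{1\le j\le v-1}\frac{(\kappa+j)^2}{j}\cdot\frac{(v-1)^2}{v(v-j)} .\tag{1}$$
Any BIBD with the same block size has the same risk [2]. Pan [7] showed that, with unequally weighted rows, $v(v-1)/2+1$ outputs always suffice to attain (1). Shared randomness permits shorter messages [8], but is outside our model.

Block-diagonal choices of $A$ have appeared before. Acharya et al. [9] use Hadamard matrices on the diagonal. Feldman et al. [10] use projective geometries in their Hybrid Projective Geometry Response, to trade error for decoding time. With projective planes, their protocol is the case $b=v$ of the family studied here, and their analysis bounds its relative excess risk by about $e^\varepsilon/v$. These are upper bounds. We know of no published lower bound on $R_b$ exceeding (1) for $b\ge v$.

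Our starting point is the trace criterion of Chai and Nayak [11], also used in [3]. Lemma 4 is a matrix form of bounding $1/x$ from below by a tangent quadratic. Moment arguments of this kind are familiar from optimal design [12] and energy minimisation [13]. Here they must also handle unequal row weights, unequal block sizes and fractional incidences. The usual reduction to staircase mechanisms [14] is unavailable, because splitting a row uses up outputs.

## III. Local protocols with few outputs

We first attach a set system with fractional incidences to an arbitrary $\varepsilon$-LDP randomiser. Let row $y$ have minimum $m_y>0$ and sum $w_y$. Define
$$a_{yx}=\frac{Q_{yx}/m_y-1}{e^\varepsilon-1}\in[0,1],\qquad k_y=\sum_x a_{yx},\qquad s_y=\frac{a_y}{\kappa+k_y},\qquad \sigma_y=\frac{k_y}{\kappa+k_y}.$$
Then $Q_{yx}=w_y\big(s_{yx}+(1-\sigma_y)/v\big)$. Write $\mathbb E_y$ for the average with weights $w_y/v$, which form the output distribution under uniform input. Since the columns of $Q$ sum to one,
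$$\sum_y w_ys_{yx}=\mathbb E_y\sigma_y\quad\text{for every }x.\tag{2}$$

The *concurrence matrix* of $Q$ is
$$S=\sum_y w_y\,s_ys_y^\top .$$
For $Q_A$ with constant block size, it is a multiple of $A^\top A$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $H$ be the inverse of $PSP$ on $\mathbf 1^\perp$. Set $\rho(Q)=\operatorname{tr}H/v$, with $\rho(Q)=\infty$ if the inverse does not exist.

**Lemma 1 (cf. [11]).** $R(Q)\ge\rho(Q)$.

*Proof.* At the uniform distribution, the Fisher information in a direction $z\perp\mathbf 1$ is $\sum_y (Qz)_y^2/(w_y/v)=v\,z^\top Sz$. If this vanishes for some $z\neq0$, then $\mu$ is not identifiable and $R(Q)=\infty$. Otherwise the local asymptotic minimax theorem [15, Thm. 8.11] bounds $R(Q)$ below by the trace of the inverse information. ∎

Our upper bounds use a linear estimator.

**Lemma 2.** Let $a_y\in\{0,1\}^v$ and $u_y>0$ satisfy $\sum_y u_ya_y=\mathbf 1$, and suppose that $M=\sum_yu_ya_ya_y^\top$ is invertible. Put $\tau^{-1}=1+\sum_yu_y/(e^\varepsilon-1)$ and
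$$Q_{yx}=\tau u_y\Big(a_{yx}+\frac1{e^\varepsilon-1}\Big),\qquad \ell_y=M^{-1}\Big(\frac{a_y}{\tau}-\frac{\mathbf 1}{e^\varepsilon-1}\Big).$$
Then $Q$ is $\varepsilon$-LDP, and
$$R(Q)\le\max_y\|\ell_y\|^2-\frac1v,\qquad R(Q)\le\tau^{-2}\max_x\mathbb E\big[\|M^{-1}a_Y\|^2\mid X=x\big].$$

*Proof.* The columns sum to one, and ratios within a row are at most $e^\varepsilon$. We have $\mathbb E[a_Y\mid X=x]=\tau(Me_x+\mathbf 1/(e^\varepsilon-1))$, so $\ell_Y$ is unbiased for $\mu$. Its total variance is $\mathbb E\|\ell_Y\|^2-\|\mu\|^2$, and this equals the total variance of $\tau^{-1}M^{-1}a_Y$. Averaging $\ell_Y$ over the users gives both bounds. ∎

For the rest of this section, $Q$ has at most $b$ outputs and $\rho(Q)<\infty$. We fix an integer $k\ge2$ with
$$v\le b\le\frac{v(v-1)}{k(k-1)},\qquad \frac k4\le\kappa\le4k .$$
All constants implied by $O(\cdot)$ are absolute. Define the real numbers
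$$r=\frac{bk}{v},\quad n=r(k-1)+1,\quad \sigma=\frac{k}{\kappa+k},\quad \eta=\frac1{rk},\quad t=\sigma^2\eta\,(r-1),\quad \gamma=\sigma^2\eta\,\frac{k-1}{k},$$
and
$$\rho_0=\Big(1+\frac\kappa k\Big)^2\Big(k+\frac{k-1}{r-1}-\frac1v\Big).\tag{3}$$
Then $r\ge k$, $n\le v$, $1/v\le2\eta$ and $\sigma\in[\frac15,\frac45]$. For a disjoint union of Steiner systems $S(2,k,n)$, the eigenvalues of $S$ are $t$ and $\sigma^2$, and we will see that the risk is $\rho_0$.

To measure how far the rows are from being $k$-sets, let $\Delta_y=\sum_xa_{yx}(1-a_{yx})$ and
$$W_y=(\sigma_y-\sigma)^2+\frac{\kappa\Delta_y}{(\kappa+k_y)^2},\qquad W=\mathbb E_yW_y,\qquad \delta=\mathbb E_y\sigma_y-\sigma,\qquad \Phi=W+(2\sigma-1)\delta .$$
Note that $\delta^2\le W$. From $\|a_y\|^2=k_y-\Delta_y$ and $k_y/(\kappa+k_y)^2=\sigma_y(1-\sigma_y)/\kappa$, we get
$$\frac{\operatorname{tr}S}{v}=\frac{\sigma^2}{k}-\frac\Phi\kappa .\tag{4}$$

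**Lemma 3.** We have
$$|\delta|\le\frac{(\kappa+k)(\kappa+k+1)}{\kappa}\,W=O(kW).$$
If $k$ minimises $(\kappa+j)^2/j$ over the positive integers $j$, then $\Phi\ge0$.

*Proof.* Let $\pi_j=j/(\kappa+j)$, and let $\chi$ be the piecewise linear interpolant of $(s-\sigma)^2$ at the nodes $\pi_0,\pi_1,\dots$. Suppose $j\le k_y\le j+1$. A sum of independent Bernoulli$(a_{yx})$ variables is integer-valued, with mean $k_y$ and variance $\Delta_y$. Hence $\Delta_y\ge(k_y-j)(j+1-k_y)$, and
$$\chi(\sigma_y)-(\sigma_y-\sigma)^2=(\sigma_y-\pi_j)(\pi_{j+1}-\sigma_y)=\frac{\kappa^2(k_y-j)(j+1-k_y)}{(\kappa+k_y)^2(\kappa+j)(\kappa+j+1)}\le\frac{\kappa\Delta_y}{(\kappa+k_y)^2}.$$
So $W_y\ge\chi(\sigma_y)$. The function $\chi$ is convex and vanishes at $\sigma=\pi_k$, and the gaps between nodes decrease. Thus $\chi(s)\ge(\pi_{k+1}-\pi_k)|s-\sigma|$, which gives the first claim.

At each node, $\chi(s)+(2\sigma-1)(s-\sigma)=\sigma(1-\sigma)-s(1-s)$. This is nonnegative for the minimising $k$. By linearity the left side is also nonnegative between nodes, which gives the second claim. ∎

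Let $d=S\mathbf 1$, and write $\langle\cdot\rangle$ for the average over $x\in[v]$. By (2), $0\le d_x\le1$ and
$$d_x-\sigma^2=\sum_yw_ys_{yx}(\sigma_y-\sigma)+\sigma\delta .$$
Cauchy–Schwarz gives $\langle(d_x-\sigma^2)^2\rangle\le4W$. Also $\langle d_x\rangle=\mathbb E_y\sigma_y^2=\sigma^2+2\sigma\delta+O(W)$.

Put $g_x=\max(d_x,\sigma^2/2)$ and $G=\operatorname{diag}(g_x)$. Since $g_x-d_x=O((d_x-\sigma^2)^2)$,
$$\langle g_x\rangle=\sigma^2+2\sigma\delta+O(W),\qquad\langle(g_x-\sigma^2)^2\rangle\le4W.\tag{5}$$
The matrix $\operatorname{diag}(d)-S$ is a weighted graph Laplacian, so $0\preceq S\preceq G\preceq I$.

The next two lemmas concern the off-diagonal second moment
$$\Omega=\Big\langle \frac1{g_x}\sum_{x'\ne x}S_{xx'}^2\Big\rangle .$$
The first says that a large $\Omega$ increases the risk. The second says that a small number of outputs makes $\Omega$ large. We keep the remainder terms for later use. Let
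$$F=S-tI,\qquad \Lambda=G^{-1}-\frac{G^{-1}\mathbf 1\mathbf 1^\top G^{-1}}{\mathbf 1^\top G^{-1}\mathbf 1},\qquad Z=\Lambda FP,$$
$$\mathcal E=\operatorname{tr}\big(Z^\top(G-S)Z\big)+\sum_x\frac{(F_{xx}-\eta g_x)^2}{g_x}\ \ge0 .$$

**Lemma 4.** $\;t^2(\rho(Q)-\rho_0)\ge\Phi/\kappa+(\Omega-\gamma)+\mathcal E/v-O(\eta W)$.

*Proof.* Put $E=PFP$. Expanding $EHE$ on $\mathbf 1^\perp$ gives
$$t^2\operatorname{tr}H=2t(v-1)-\operatorname{tr}S+\langle d_x\rangle+\operatorname{tr}(EHE).\tag{6}$$
For $u,z\perp\mathbf 1$ we have $u^\top Hu\ge2u^\top z-z^\top Sz$. Apply this to each column $u$ of $E$, with $z=\Lambda u$. Since $\Lambda\mathbf 1=0$ and $\Lambda G\Lambda=\Lambda$,
$$\operatorname{tr}(EHE)\ge\operatorname{tr}\big(Z^\top(G-S)Z\big)+\sum_x\frac{\|PFe_x\|^2}{g_x}-\frac{\|PFG^{-1}\mathbf 1\|^2}{\mathbf 1^\top G^{-1}\mathbf 1}.$$

The last fraction is $O(W)$. Indeed, its denominator is at least $v$ and $\|F\|\le1$. The vectors $PF\mathbf 1=P(d-\sigma^2\mathbf 1)$ and $G^{-1}\mathbf 1-\sigma^{-2}\mathbf 1$ both have squared norm $O(vW)$.

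Next, $\|PFe_x\|^2=F_{xx}^2+\sum_{x'\ne x}S_{xx'}^2-(d_x-t)^2/v$. For the diagonal terms, write
$$\frac{F_{xx}^2}{g_x}=\frac{(F_{xx}-\eta g_x)^2}{g_x}+2\eta F_{xx}-\eta^2g_x .$$
By (4), (5) and Lemma 3, the last two terms have average $\sigma^2\eta^2+O(\eta W)$.

The terms involving $d_x$ combine to $\langle\psi(d_x)\rangle$, where $\psi(d)=d-(d-t)^2/\max(d,\sigma^2/2)$. This function is bounded on $[0,1]$ and equals $2t-t^2/d$ for $d\ge\sigma^2/2$. Expanding at $\sigma^2$, and using $t=O(1/k)$ and Lemma 3,
$$\langle\psi(d_x)\rangle=2t-t^2/\sigma^2+O(t^2|\delta|+W)=2t-t^2/\sigma^2+O(W).$$

Divide (6) by $v$, and use (4) and $1/v\le2\eta$. We obtain
$$t^2\rho(Q)\ge\Big(2t-\frac{\sigma^2}k+\sigma^2\eta^2+\gamma-\frac{t^2}{\sigma^2v}\Big)+\frac\Phi\kappa+(\Omega-\gamma)+\frac{\mathcal E}v-O(\eta W).$$
The bracket equals $t(1-\eta)-t^2/(\sigma^2v)$, which is $t^2\rho_0$. ∎

For the pairs with $a_{yx}>0$, define
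$$\beta_{xy}=\frac{w_ys_{yx}g_x}{\sigma^3},\qquad\zeta_{xy}=\frac{k\,a_{yx}}{r\,k_y},\qquad\mathcal F=\sum_{x,y}\big(\sqrt{\beta_{xy}}-\sqrt{\zeta_{xy}}\big)^2 .$$

**Lemma 5.** $\;\Omega/\gamma\ge1-2\delta/(1-\sigma)+\mathcal F/v-O(W)$.

*Proof.* Let $\alpha_{xy}=w_y^2s_{yx}^2(\|s_y\|^2-s_{yx}^2)/(\gamma g_x)$. Then
$$\sum\alpha_{xy}\le\frac{v\Omega}{\gamma},\qquad\sum\beta_{xy}=v\Big(1+\frac{3\delta}\sigma+O(W)\Big),\qquad\sum\zeta_{xy}\le\frac{bk}r=v .\tag{7}$$
The first relation follows from $S_{xx'}^2\ge\sum_y(w_ys_{yx}s_{yx'})^2$, and the second from (2) and (5). The third is the only place where the number of outputs is used.

By AM–GM, $\alpha+2\sqrt{\beta\zeta}\ge3(\alpha\beta\zeta)^{1/3}$. Hence
$$\sum(\alpha_{xy}+\beta_{xy}+\zeta_{xy})\ge\mathcal F+3v\,\mathbb E_yf_y,\qquad f_y=\frac1{w_y}\sum_x(\alpha_{xy}\beta_{xy}\zeta_{xy})^{1/3}.\tag{8}$$
The factors $g_x$ and $w_y$ cancel in $f_y$, so it depends only on $a_y$. We claim that
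$$f_y\ge1+L(\sigma_y-\sigma)-O(W_y),\qquad L=\frac1\sigma-\frac2{3(1-\sigma)}+O(1/k),\tag{9}$$
with $L$ independent of $y$.

Choose an absolute constant $c_1>0$ such that $|\sigma_y-\sigma|\le c_1$ implies $\frac34k\le k_y\le\frac43k$. If $|\sigma_y-\sigma|>c_1$, then (9) holds because $f_y\ge0$ and $W_y\ge c_1^2$. Otherwise, substituting $\gamma r=(k-1)/(\kappa+k)^2$ gives
$$f_y=\varphi(\sigma_y)\sum_x\frac{a_{yx}^{4/3}}{k_y}\Big(\frac{\|a_y\|^2-a_{yx}^2}{k_y-1}\Big)^{1/3},$$
where
$$\varphi(s)=\frac s\sigma\Big(\frac{1-s}{1-\sigma}\Big)^{2/3}\Big(\frac{1-(1-s)/(\kappa s)}{1-1/k}\Big)^{1/3}.$$
We have $a_{yx}^{4/3}\ge a_{yx}^2$ and $\|a_y\|^2-a_{yx}^2\ge k_y-1-\Delta_y$. The sum is therefore at least
$$\Big(1-\frac{\Delta_y}{k_y}\Big)\Big(1-\frac{\Delta_y}{k_y-1}\Big)_+\ge1-O(W_y).$$
Moreover $\varphi(\sigma)=1$, the derivative $L=\varphi'(\sigma)$ has the stated form, and $\varphi''=O(1)$ on this interval. This proves (9).

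Insert (7) and (9) into (8), and use $|\delta|/k=O(W)$ from Lemma 3. ∎

## IV. Necessity of Steiner systems

We can now identify the optimal protocols for a given number of outputs.

**Theorem 1.** There are absolute constants $r_0,c_0$ with the following property. Let $k\ge2$ be an integer, let $v\le b\le v(v-1)/(k(k-1))$, and put $r=bk/v$ and $n=r(k-1)+1$. Suppose that $r\ge r_0$ and
$$\Big|\frac v{e^\varepsilon-1}+\frac{2v}b-k\Big|\le\max\Big\{\frac13,\ \frac12-\frac{c_0}k\Big\}.\tag{10}$$
Then every $\varepsilon$-LDP randomiser $Q$ with at most $b$ outputs satisfies
$$R(Q)\ge\Big(1+\frac{v}{k(e^\varepsilon-1)}\Big)^2\Big(k+\frac{k-1}{r-1}-\frac1v\Big).$$
Equality holds if and only if $Q=Q_A$, where $A$ is the incidence matrix of a disjoint union of Steiner systems $S(2,k,n)$.

*Proof.* Let $\xi=\kappa+2k/r-k$, the quantity bounded in (10). For $r\ge4$, (10) implies $k/4\le\kappa\le4k$, so Section III applies. We may assume $\rho(Q)<\infty$.

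*The bound.* Combine Lemmas 4 and 5, and multiply by $\kappa$. We have
$$\frac{\kappa\gamma}{1-\sigma}=\frac\sigma r\Big(1-\frac1k\Big),\qquad 2\sigma-1-\frac{2\sigma}r=-\frac{\xi}{\kappa+k},\qquad\frac{|\delta|}{rk}=O\Big(\frac Wr\Big).$$
So, for an absolute constant $c$,
$$\kappa t^2(\rho(Q)-\rho_0)\ge\Big(1-\frac cr\Big)W-\frac{\xi\delta}{\kappa+k}+\frac\kappa v(\mathcal E+\gamma\mathcal F).$$
Lemma 3 now gives
$$\kappa t^2(\rho(Q)-\rho_0)\ge\Big(1-\frac cr-|\xi|\,\frac{\kappa+k+1}\kappa\Big)W+\frac\kappa v(\mathcal E+\gamma\mathcal F).\tag{11}$$

If $|\xi|\le1/3$, then $\kappa\ge k(5/6-2/r)$. As $k+1\le3k/2$, the coefficient of $W$ is at least $1/15-O(1/r)$. If $|\xi|\le1/2-c_0/k$, then $r\ge k$ gives $\kappa\ge k-5/2$, so $(\kappa+k+1)/\kappa\le2+14/k$. The coefficient is then at least $(2c_0-c-7)/k$. In both cases it is positive for large enough $r_0$ and $c_0$. Lemma 1 gives $R(Q)\ge\rho_0$.

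*Necessity.* If $R(Q)=\rho_0$, then (11) forces $W=\mathcal E=\mathcal F=0$.

From $W=0$, each $a_y$ is the indicator of a $k$-set, and $G=\sigma^2I$. Let $A$ have rows $a_y$. From $\mathcal F=0$ we get $w_y=k/r$ for every $y$. By (2), each point then lies in exactly $r$ blocks. Thus $Q=Q_A$ and $S=\sigma^2\eta A^\top A$.

Now $Z=PFP/\sigma^2$. So $\mathcal E=0$ gives $\sum(\lambda-t)^2(\sigma^2-\lambda)=0$, where the sum runs over the eigenvalues $\lambda\le\sigma^2$ of $S$ on $\mathbf 1^\perp$. Every eigenvalue of $S$ is therefore $t$ or $\sigma^2$. Equivalently,
$$K=A^\top A-(r-1)I\quad\text{satisfies}\quad K^2=nK .$$
The symmetric matrix $K$ has nonnegative integer entries, unit diagonal and row sums $n$. The diagonal of $K^2=nK$ reads $\sum_{x'}K_{xx'}^2=\sum_{x'}K_{xx'}$, so $K$ is a zero-one matrix. If $K_{xx'}=1$, then rows $x$ and $x'$ have $n$ ones in common, and hence coincide. So $K$ describes an equivalence relation with classes of size $n$. Each block lies within a class, and each pair within a class lies in exactly one block.

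*Sufficiency.* Apply Lemma 2 with $u_y=1/r$, so that $Q=Q_A$ and $\tau=\sigma$. For a block in the cell $C$,
$$M^{-1}a_y=\frac{ra_y-\mathbf 1_C}{r-1}.$$
This vector has coordinate sum $1$ and squared norm $k+(k-1)/(r-1)$. The vector $\ell_y$ also has coordinate sum $1$, so
$$\|\ell_y\|^2-1/v=\sigma^{-2}\big(\|M^{-1}a_y\|^2-1/v\big)=\rho_0 .$$
Hence $R(Q_A)\le\rho_0$. ∎

For each $k$, a system $S(2,k,n)$ exists for all large $n$ with $k-1\mid n-1$ and $k(k-1)\mid n(n-1)$ [16]. Theorem 1 then determines $R_b$ on the interval (10), for every multiple $v$ of $n$ and $b=v(n-1)/(k(k-1))$. For example, take $\kappa=2$ and any large divisor $n$ of $v$. The only optimal protocol with $v(n-1)/2$ outputs splits the domain into cells of size $n$ and reports a pair from one cell.

Condition (10) shows that the budget raises the optimal block size from about $\kappa$ to about $\kappa+2v/b$. For fixed $b/v$, consecutive intervals (10) are separated by gaps of length $O(1/k)$.

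Some lower bound on $r$ is needed. For $k=r=3$, $\kappa=1$ and large $v$, (3) is close to $64/9$, whereas randomised response has risk below $4$.

## V. The cost of few outputs

We next drop the divisibility conditions. In this section $v\to\infty$, and $\varepsilon$ and $b$ depend on $v$.

**Theorem 2.** Suppose that $e^\varepsilon=o(v)$ and $v\le b=o(e^{2\varepsilon})$. Then
$$\frac{R_b}{R_\infty}\ge1+(1-o(1))\frac{e^\varepsilon}b .$$
If in addition $e^\varepsilon=o(v/\log v)$ and $\liminf b/v>1$, then
$$\frac{R_b}{R_\infty}=1+(1+o(1))\frac{e^\varepsilon}b .$$

*Proof.* Let $k$ minimise $(\kappa+j)^2/j$ over the positive integers. Then $|k-\kappa|\le1$, $k\to\infty$ and $2\sigma-1=O(1/k)$. Also $1/r\sim e^\varepsilon/b$ and $n/v\sim b/e^{2\varepsilon}\to0$. In particular Section III applies, and $k/v=o(1/r)$. By (1) and (3),
$$R_\infty=\frac k{\sigma^2}\Big(1+\frac{o(1)}r\Big),\qquad\rho_0=\frac k{\sigma^2}\Big(1+\frac{1+o(1)}r\Big).\tag{12}$$

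*Lower bound.* We have $\Phi\ge0$ by Lemma 3, and $W\le\Phi+O(1/k)$. Hence
$$|\delta|+W\le\sqrt W+W=O(k^{1/2}\Phi+k^{-1/2}).$$
Since $\eta\le k^{-2}$, Lemmas 4 and 5 give, for large $k$,
$$t^2(\rho(Q)-\rho_0)\ge\frac\Phi{2\kappa}-O(\eta k^{-1/2}).\tag{13}$$
As $t^2\rho_0$ has order $1/k$, this yields $R_b\ge\rho_0(1-o(1/r))$.

*One cell.* For the upper bound we approximate a Steiner system. We use a randomised form of the classical construction that fills in the groups of a transversal design [17]. Let $q$ be a prime with $k\le q\le v$. The cell is $[k]\times\mathbb Z_q$, and its *groups* are the sets $\{i\}\times\mathbb Z_q$. Take the $q^2$ *transversal blocks* $\{(i,z+iz'):i\in[k]\}$, for $z,z'\in\mathbb Z_q$, each with weight $1$. They cover each point $q$ times, and each pair from different groups once.

To cover the pairs inside a group, put
$$r_1=\frac{q-1}{k-1},\qquad j=\big\lceil(k/\log v)^{1/3}\big\rceil\to\infty,\qquad h=\Big\lceil\frac{jq\log q}k\Big\rceil .$$
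In each of $h$ independent rounds, order the group uniformly at random and write this ordering $j$ times in a row. Cut the resulting sequence into consecutive pieces of length $k$, the last possibly shorter. These pieces are the *filling blocks*, each with weight $r_1/(jh)$. Every point receives filling weight exactly $r_1$.

In one round, a given pair lies in at most $j$ pieces. By symmetry the mean number is $(1-O(1/j))\,j/r_1$. Since $h/r_1\ge\frac j2\log q$, a Chernoff bound and a union bound give an outcome in which every pair has total weight $1+O(j^{-1/3})$. Use this outcome in every group. The cell then has at most $q^2+2jhq=(1+o(1))q^2$ blocks.

Divide all weights by $\tilde r=q+r_1$ to obtain the $u_y$ of Lemma 2. On this cell $\sum u_y\le q+2/j$. The filling blocks carry a fraction $O(1/k)$ of this sum, and also of the weight at each point. With $J$ the all-ones matrix,
$$\Gamma:=\tilde rM=\Gamma_0+\Xi,\qquad\Gamma_0=(\tilde r-1)I+J .$$
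Here $\Xi$ vanishes between different groups, and its entries are uniformly $o(1)$. Thus $\|\Xi\|=o(q)$ and $\|\Gamma^{-1}\|\le2/q$.

Let $a$ be the indicator of a block of size $l\le k$. Since $kq=\tilde r(k-1)+1$,
$$f:=\tilde r\,\Gamma_0^{-1}a=\frac{\tilde ra-(l/k)\mathbf 1}{\tilde r-1}.$$
Its squared norm increases with $l$, so $\|f\|^2\le k+(k-1)/(\tilde r-1)\le k(1+1/q)$. With $f'=\Gamma_0^{-1}f$, two uses of the resolvent identity give
$$\|M^{-1}a\|^2=\|f\|^2-2f'^\top\Xi f+2(\Xi f')^\top\Gamma^{-1}\Xi f+\|\Gamma^{-1}\Xi f\|^2 .\tag{14}$$

For a vector $z$, let $T(z)$ be the sum over groups of the squared $\ell_1$ norm of $z$ on the group. Then
$$|z'^\top\Xi z|\le o(1)\sqrt{T(z)T(z')},\qquad\|\Xi z\|^2\le o(q)\,T(z).$$
Both $f$ and $qf'$ have the form $O(1)\,a+O(1/q)\,\mathbf 1$. Their value of $T$ is therefore $O(k)$ for a transversal block and $O(k^2)$ for a filling block. The last three terms of (14) total $o(k/q)$ in the first case and $o(k^2/q)$ in the second.

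*Assembling the cells.* Fix a small $\theta>0$ with $(1-3\theta)r\ge k$ for large $v$, which is possible because $\liminf b/v>1$. Let
$$m=\Big\lceil\frac{v}{3(1-2\theta)rk}\Big\rceil\to\infty .$$
One of $\lceil v/k\rceil$ and $\lceil v/k\rceil+1$ has the parity of $m$. Write it as a sum of $m$ odd integers that differ by at most $2$. Every large odd integer $z$ is a sum of three primes, each within $z^{3/5}$ of $z/3$ [18]. This gives primes $q_i\in[(1-3\theta)r,(1-\theta)r]$ with $v\le k\sum q_i\le v+2k$.

Take one cell for each $q_i$. The number of blocks is $(1+o(1))\sum q_i^2$, which is at most $rv/k=b$ for large $v$. Apply Lemma 2 on this slightly enlarged domain, and then discard the extra inputs and their coordinates. We have
$$\sum u_y\le\frac vk\Big(1+\frac{o(1)}r\Big),\qquad\text{so}\qquad\tau^{-1}\le\sigma^{-1}\Big(1+\frac{o(1)}r\Big).$$
For every input, the output is a filling block with probability $O(1/k)$. By (14),
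$$R_b\le\frac k{\sigma^2}\Big(1+\frac{1+o(1)}{(1-3\theta)r}\Big).$$
Letting $\theta\to0$ and comparing with (12) completes the proof. ∎

Finally, any protocol with this excess risk has approximately the concurrence matrix of a disjoint union of designs.

**Theorem 3.** Suppose that $e^\varepsilon=o(v)$ and $v\le b=o(e^{2\varepsilon})$, and put $n_*=bv/e^{2\varepsilon}$. Let $Q$ be $\varepsilon$-LDP with at most $b$ outputs and
$$R(Q)\le R_\infty\big(1+(1+o(1))e^\varepsilon/b\big).$$
Then there are disjoint cells $C_i\subset[v]$, each of size $(1+o(1))n_*$ and together covering all but $o(v)$ points, such that
$$\sum_{x,x'}\Big|S_{xx'}-\frac{\mathbf 1[x,x'\text{ lie in one cell}]}{4n_*}\Big|=o(v),\qquad\text{whereas}\qquad\sum_{x,x'}S_{xx'}\sim\frac v4 .$$

*Proof.* Keep the choice of $k$ from Theorem 2, and put $\nu=\sigma^2\eta$. Then $n\sim n_*$, $\nu\sim\gamma\sim1/(4n)$ and $\eta v\to\infty$. By (12), $t^2(\rho(Q)-\rho_0)\le o(\eta)$. So (13) gives $\Phi=o(1)$, and hence $W=o(1)$ and $\delta=o(1)$. Lemmas 4 and 5 then give
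$$\Omega\sim\nu,\qquad\mathcal E=o(\eta v),\qquad\mathcal F=o(v).\tag{15}$$

*The matrix $S$ is close to a multiple of an adjacency matrix.* Give the triple $(y,x,x')$ the mass $w_ys_{yx}s_{yx'}$. The total mass is $\sum S_{xx'}\sim\sigma^2v$. By Markov's inequality, the following hold outside mass $o(v)$.

- We have $k_y\sim k$, $a_{yx}\sim1$, $a_{yx'}\sim1$ and $x\ne x'$. Indeed, row $y$ has mass at most $w_y$, and $W=o(1)$. When $W_y$ is small, $\sum_xs_{yx}(1-a_{yx})=O(W_y)$ and $\|s_y\|^2=O(1/k)$.
- We have $g_x\sim\sigma^2$ and $g_{x'}\sim\sigma^2$, by (5) and $d_x\le1$.
- We have $\beta_{xy}\sim\zeta_{xy}$, since $(y,x)$ has mass $O(\beta_{xy})$ and $\mathcal F=o(v)$.

Together these give $w_ys_{yx}s_{yx'}\sim\nu$. So, for some $\theta\to0$, the symmetric set
$$\mathcal N=\big\{(x,x'):x\ne x',\ S_{xx'}\ge(1-\theta)\nu,\ \max(g_x,g_{x'})\le(1+\theta)\sigma^2\big\}$$
carries all but $o(v)$ of the mass. Since $d_x\le1$, all degrees in $\mathcal N$ are $O(n)$.

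The pairs in $\mathcal N$ contribute at least $(1-o(1))\nu v$ to $v\Omega$. By (15), the other off-diagonal entries of $S$ have sum of squares $o(\eta v)$. Also by (15),
$$\sum_{\mathcal N}S_{xx'}\big(S_{xx'}-(1-\theta)\nu\big)=o(\eta v),$$
and therefore $\sum_{\mathcal N}(S_{xx'}-\nu)^2=o(\eta v)$. The bound on $\mathcal E$ gives $\sum_xF_{xx}^2=o(\eta v)$.

Let $K$ be the adjacency matrix of $\mathcal N$ plus $I$. Using Cauchy–Schwarz on $\mathcal N$ for the second relation, we have
$$\|F-\nu K\|_{\mathrm F}^2=o(\eta v),\qquad\sum_{x,x'}|S_{xx'}-\nu K_{xx'}|=o(v).\tag{16}$$
Write $K(x)$ for the support of row $x$. By (16), $|K(x)|\sim n$ for all but $o(v)$ points.

*Neighbours have nearly the same neighbourhoods.* The matrix $Z-G^{-1}F$ has rank at most $2$ and bounded operator norm. With (5), (16) and $\eta v\to\infty$, this gives $\|Z-\eta K\|_{\mathrm F}^2=o(\eta v)$. As $0\preceq G-S\preceq I$, (15) yields $\operatorname{tr}(K(G-S)K)=o(nv)$. This trace is at least $\frac12\sum_{x,x'}S_{xx'}|K(x)\triangle K(x')|$, so
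$$\sum_{(x,x')\in\mathcal N}|K(x)\triangle K(x')|=o(n^2v).\tag{17}$$

*The cells.* Let $\vartheta\to0$ slowly, and put
$$C(x)=\{x'\in K(x):|K(x)\triangle K(x')|\le\vartheta n\}.$$
Call $x$ *good* if $\big||K(x)|-n\big|\le\vartheta n$ and $|K(x)\setminus C(x)|\le\vartheta n$. By (17), all but $o(v)$ points are good.

Choose a maximal family of good points $x_i$ whose sets $K(x_i)$ pairwise differ in more than $2\vartheta n$ elements. The cells $C_i=C(x_i)$ are disjoint and have size $(1+o(1))n$. Every $x\in C_i$ has $|K(x)\triangle C_i|\le2\vartheta n$. By maximality, every good $x$ has $|K(x)\triangle C_i|\le3\vartheta n$ for some $i$.

Thus $(1-o(1))nv$ of the ones in $K$ lie in the columns indexed by $\bigcup C_i$. Each such column has at most $(1+2\vartheta)n$ ones, so the cells cover all but $o(v)$ points. It follows that $K$ and $\sum_i\mathbf 1_{C_i}\mathbf 1_{C_i}^\top$ differ in $o(nv)$ entries. Together with (16), this proves the theorem. ∎

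## VI. Future work

We have not computed $r_0$ and $c_0$, and Theorem 1 does not cover the privacy levels between the intervals (10). There, mixtures of two block sizes are natural candidates for the optimum.

When $b$ is a constant fraction of $v(v-1)/(k(k-1))$, the number of cells $v/n$ is bounded. If it is not an integer, the bound of Theorem 1 is not attained, and we do not know the true excess risk. It would also be useful to know whether the same protocols are optimal for $\ell_1$ error.
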